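# Partial Gates and the Information Theoretic Bound

Claude

*Autonomous unpublished manuscript*

**Key words:** Analysis of algorithms, decision trees, adaptive group testing, threshold functions.

**Abstract**

A partial gate applies a known function to an unknown set of $k$ of its $n$ inputs. We study the worst-case number of queries needed to find this set. For OR and AND gates this is adaptive group testing, where the best known general bounds exceed $\log\binom nk$ by a term linear in $k$. We show that $\lceil\log\binom nk+1/\log n\rceil$ queries suffice when $n$ is large and $k\le n/2^{(\log\log n)^2}$. Thus the optimum is the information theoretic bound or one more. In the same range, Threshold gates need at most four extra queries, or six if the threshold is not given. For a given threshold $t$ and arbitrary $k$, we determine the optimum asymptotically, except when $\min(t,k-t+1)$ is bounded and $k/n$ stays away from $0$ and $1$.

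## 1 Introduction

A *partial gate* has $n$ inputs, of which only $k$, the *solutions*, are connected. We want to find the solutions by setting the inputs and reading the output as few times as possible. Only queries are counted, and all our algorithms are deterministic.

Uehara and Tsuchida [12] showed that for OR, AND and Threshold gates the information theoretic lower bound is attained up to a factor $1+o(1)$ if $k=o(n)$. Their bounds leave a gap of order $k$, and they asked what happens for large $k$. Their work was continued with Wegener [13]; see also Hegedüs and Indyk [8] for Threshold gates and Hofmeister [9] for Parity gates, which we do not treat.

The OR problem is adaptive group testing [1]. Hwang's algorithm [10] asks at most $\log\binom nk+k$ queries. The best general bound known to us is due to Allemann [2], who reduced the excess to $0.187k+\frac12\log k+5.5$ for $n\ge38k$. Sharper results are known for very small $k$, such as that of Deppe and Lebedev [6] for $k=2$.

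Our results are as follows. In (1) and (2), $n$ is sufficiently large and $k\le n/2^{(\log\log n)^2}$, which includes $k\le n^\theta$ for every fixed $\theta<1$.

1. For OR and AND gates, the optimum exceeds the lower bound by at most **one** query. The two are equal unless $\log\binom nk$ is within $1/\log n$ of its ceiling.
2. For Threshold gates, the excess is at most four queries if $t$ is given, and at most six otherwise.
3. Let $k<n$ and $\tau=\min(t,k-t+1)$. If $t$ is given, the optimum is $(1+o(1))\left(\log\binom nk+k/\tau\right)$ whenever $\tau\to\infty$, $k/n\to0$, or $k/n\to1$.

The extra query in (1) cannot be removed: for $k=2$ the lower bound is not attained for infinitely many $n$ [5].

Several ideas come from earlier work. Balancing a query with a second positive set goes back to Chang and Hwang [4], and replacing a biased outcome by fair ones is in the spirit of Knuth and Yao [11]. Lemma 6 combines van der Corput differencing with the pigeonhole construction for the Prouhet–Tarry–Escott problem. Splitting a Threshold gate at its $t$-th solution is from [12], and Theorem 11(1) uses binary splitting as in [10].

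## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. The solution set is $S$. $\mathrm{Query}(Q)$ is the output when exactly the inputs in $Q$ are set to 1.

**Definition 1** For $1\le t\le k\le n$, P-Thr$(n,k,t)$ is the problem of finding a $k$-set $S\subseteq[n]$, where $\mathrm{Query}(Q)=1$ if and only if $|Q\cap S|\ge t$. The cases $t=1$ and $t=k$ are P-OR$(n,k)$ and P-AND$(n,k)$. In P-Thr$(n,k)$ the value $t\in\{0,\dots,k\}$ is also unknown; if $t=0$, it suffices to recognize this.

**Definition 2** $\mathrm{Opt}(\mathsf P)$ is the least depth of a decision tree solving $\mathsf P$. We put $\mathrm{Low}(\mathsf P)=\lceil\log|\mathsf P|\rceil$, where $|\mathsf P|$ is the number of distinct functions in the problem.

Complementing queries and answers exchanges $t$ and $k-t+1$. So we may assume $t=\tau$ when $t$ is given, and AND needs no separate treatment. We use three known results.

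* **(GM)** A random variable with finitely many ordered values can be determined by comparisons so that a value of probability $\pi$ takes at most $\lceil-\log\pi\rceil+1$ of them [7].
* **(BEK)** A nonzero polynomial of degree less than $N$ with coefficients in $\{-1,0,1\}$ vanishes at 1 to order $O(\sqrt N)$ [3].
* **(M)** A real polynomial of degree at most $d$ that is bounded by 1 on $[0,1]$ has derivative at most $2d^2$ there and coefficients at most $6^d$, in absolute value (the inequalities of A. and V. Markov).

## 3 Lower bounds

Counting leaves gives the following.

**Proposition 1** ([12]) $\mathrm{Opt}(\mathsf P)\ge\mathrm{Low}(\mathsf P)$, where $|\text{P-Thr}(n,k,t)|=\binom nk$ and $|\text{P-Thr}(n,k)|=k\binom nk+1$.

For large $k$ a second term appears.

**Theorem 2** Let $m=n-k\ge1$. Then
$$\mathrm{Opt}(\text{P-Thr}(n,k,t))\ge\log\binom nk+\frac k\tau-O\left(m+\sqrt{mn/\tau}\right).$$

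*Proof.* Let $t=\tau$ and $y=n/(tm)$. If $y<1$, then $k/t<m$ and Proposition 1 suffices. Otherwise an adversary handles the first $\lfloor n/t\rfloor-m$ queries as follows. It answers 0 if $|Q|<t$. If $|Q|\ge t$, it answers 1 and declares $t$ members of $Q$ to be solutions.

At least $tm$ inputs remain undeclared, and any $m$ of them may be the non-solutions. So $\log\binom{tm}m\ge m\log t$ more queries are needed. Now use $\log\binom nm\le m\log t+m\log y+O(m)$ and $\log y\le2\sqrt y$. ∎

## 4 Upper bounds

First, we prove a weighted bound for OR queries. Let $n$ be sufficiently large, and put
$$\ell=\lceil\log n\rceil,\quad R=\ell^{15},\quad L=R^3,\quad J=\lceil50\log R\rceil,\quad A=3^J,\quad\eta=A^{-2},$$
$$b=\lfloor2^{(\log\log n)^2/10}\rfloor,\qquad\rho=b^{-6}.$$
Thus $R^{79}\le A=\ell^{O(1)}$, while $b$ exceeds every fixed power of $\ell$.

Let $\nu_{a,i}$ be the distribution on subsets $S\subseteq[a]$ of size at most $i$ that is proportional to $\rho^{|S|}$. Each $i$-set has probability $1/\Gamma(a,i)$, where
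$$\Gamma(a,i)=\sum_{j=0}^i\rho^{-j}\binom a{i-j}.$$

**Theorem 3** Let $0\le k_0\le n_0\le n$ and $\nu=\nu_{n_0,k_0}$. Let $S\subseteq[n_0]$ be an unknown $k_0$-set.

(a) $S$ can be found with at most $\lceil\log\Gamma(n_0,k_0)+1/(100\ell)\rceil$ OR queries.

(b) For any $U\subseteq[n_0]$, the set $S\cap U$ can be found with at most
$$-\log\nu\{S':S'\cap U=S\cap U\}+4+1/(100\ell)$$
OR queries, all contained in $U$.

The proof occupies Sections 4.1–4.5, where $U=[n_0]$ for part (a). The algorithm keeps a stock of sets known to contain a solution. It pads its queries with parts of these sets to control their probabilities very accurately.

### 4.1 States and moves

A set is *positive* if it meets $S$, and *negative* otherwise. A *state* is the event determined by the answers so far, and $\Pr$ denotes $\nu$ conditioned on the current state.

We describe a state by the inputs already classified and a list of *clauses*, which are sets of unclassified inputs known to be positive. Known non-solutions are deleted from all sets, and implied clauses are dropped. A clause is *isolated* if it meets no other clause. The *pool* consists of the unclassified inputs of $U$ in no clause. All sets are ordered by label.

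We use two kinds of moves, each with a *charge*.

* A *balanced move of accuracy $\delta$* is a set of queries, each positive with probability in $[0.49,0.51]$, such that every $\theta\in[0.495,0.505]$ is within $\delta$ of one of these probabilities. Its charge is $3\delta$.
* A *plain move of charge $c$* is a decision tree in which a leaf of probability $\pi$ has depth at most $-\log\pi+c$.

A single query is a plain move of charge 1. By (GM), finding the first positive set in a list, or finding that there is none, is a plain move of charge 2. We call this a *search*.

We analyze a procedure made of moves by a *coin game*. At a balanced move, a fair coin gives the answer, and then an opponent chooses which query of the move was asked. At a plain move, the opponent chooses the leaf. We write $\mathbf P$ and $\mathbf E$ for probability and expectation over the coins. All such estimates below hold for every opponent and every past history.

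**Lemma 4** Suppose the total charge $c$ of a finite procedure satisfies $\mathbf E\,2^{100c}\le M$. Then its queries can be chosen so that every final state $\sigma$ is reached after at most $-\log\nu(\sigma)+\frac1{100}\log M$ queries.

*Proof.* At a position $\sigma$, let $M(\sigma)$ be the largest value of $\mathbf E\,2^{100c}$ for the remaining charge. It suffices to keep
$$(\text{number of queries asked})+\log\nu(\sigma)+\tfrac1{100}\log M(\sigma)$$
from increasing. For a plain move this is immediate.

For a balanced move, let $M_i$ be the largest value of $M(\cdot)$ after answer $i$, over all queries of the move. Then $M(\sigma)=2^{300\delta}\bar M$, where $\bar M=(M_0+M_1)/2$. The numbers $v_i=(\bar M/M_i)^{1/100}$ are at least $2^{-1/100}>0.99$, and $v_0+v_1\ge2$ by convexity. Hence some $\theta\in[0.495,0.505]$ has $2\theta\le v_1$ and $2(1-\theta)\le v_0$. Ask a query whose probability is within $\delta$ of $\theta$. Answer $i$ then has probability at most $2^{3\delta}v_i/2$, as required. ∎

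**Lemma 5** Let $N\ge1$, $K(i)=\sum_{l\le i}\binom Nl\rho^l$ and $\rho_i=\rho K(i-1)/K(i)$. Under $\nu_{N+1,i}$, an input is a solution with probability $\pi_i=\rho_i/(1+\rho_i)$, and
$$\tfrac13\min\left(\rho,\tfrac i{N+1}\right)\le\pi_i\le\min\left(\rho,\tfrac i{N+1}\right),\qquad0\le\rho_{i+1}-\rho_i\le\tfrac2N.$$

*Proof.* The formula for $\pi_i$ and its upper bound are clear. The lower bound follows from $K(i)\le(1+N\rho/i)K(i-1)$ for $i\ge1$.

The mean of $|S|$ is nondecreasing in $i$. So is the mean of $i-|S|$, because log-concavity of $\binom{N+1}l\rho^l$ gives its successive distributions a monotone likelihood ratio. Thus $0\le\pi_{i+1}-\pi_i\le1/(N+1)$, and the last claim follows. ∎

Let $n'$ be the number of unclassified inputs, and $u$ the number of them in $U$. Let $k'$ be $k_0$ minus the number of solutions found. Put $p=\min(\rho,k'/n')$ and $\mu=up$. Note that $\mu\le k'$ and that $\mu$ never increases. A *sample* consists of $\lceil1/(100p)\rceil$ inputs of the pool, or of the whole pool if that is smaller. We record two facts.

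**(U)** Let $B$ be an isolated clause. Given $|S\cap B|=1$, the solution in $B$ is uniform and independent of $S-B$. Suppose that later queries meet $B$ only in initial segments. Then, at any later time, each input of $B$ is a solution other than the first with probability at most $\rho$. Indeed, deleting it from $S$ preserves the answers and divides the weight by $\rho$. In particular, an input of an isolated clause $B$ has probability at most $1/|B|+\rho$.

**(S)** Suppose there are at most $\min(L,k'/2)$ clauses, disjoint and of size at most $b$, covering at most $n'/2$ inputs. Then a sample is positive with probability at most $0.021$. Unless it is the whole pool, this probability is at least $1/700$.

To see (S), note that by (U) all the clauses have exactly one solution with probability $1-o(1)$. Given this, Lemma 5 shows that each input of the sample has probability at most $2p$. It has probability at least $p/6$ given that the earlier ones are non-solutions.

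### 4.2 Adjusting a probability

Let $g(y)=\ln(e^{\alpha y}-1)$, where $0<\alpha\le\rho$. Suppose inputs are solutions independently with probability $1-e^{-\alpha}$. Then the first $\beta-y$ inputs of a clause of size $\beta$ are all non-solutions with probability $e^{g(y)-g(\beta)}$. We show that products of $R$ such numbers are very dense.

**Lemma 6** Let $\beta_1,\dots,\beta_R\in[\sqrt b/2,b]$, and let $\Omega_i$ be the set of integers in $[(1-2\eta)\beta_i,(1-\eta)\beta_i]$. There is an interval of length $\eta/R^2$ in which every point is within $n^{-2}$ of a sum $\sum_ig(y_i)$ with $y_i\in\Omega_i$.

*Proof.* Fix one $\beta=\beta_i$ and $\Omega=\Omega_i$. We first show that
$$\left|\frac1{|\Omega|}\sum_{y\in\Omega}e^{\mathrm i\xi g(y)}\right|\le1-\ell^{-13}\qquad\text{for }4/\eta\le\xi\le n^4.\tag{1}$$

We seek $N\le\ell^3$, coefficients $c_0,\dots,c_{N-1}\in\{-1,0,1\}$ with sum zero, and a positive integer $h$ with $(N-1)h\le\eta\beta/4$, such that
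$$F_y(h)=\sum_lc_l\,g(y+lh)$$
satisfies $\frac12\le\xi|F_y(h)|\le2$ for at least an $\ell^{-3}$ fraction of the $y$ in the lower half of $\Omega$.

This suffices. Let $\Delta(y)\in[0,\pi]$ be the angle between $e^{\mathrm i\xi g(y)}$ and the sum in (1). Each such $y$ has $\sum_l\Delta(y+lh)\ge\frac12$, so $\Delta$ has mean at least $\ell^{-6}/4$. Now (1) follows from $\cos\Delta\le1-\Delta^2/5$.

By Cauchy's estimate for $\ln((e^z-1)/z)$,
$$g(y+v)=g(y)+\sum_{i\ge1}a_i(v/y)^i,\qquad a_i=\frac{(-1)^{i-1}}i+O((\alpha y)^i).$$
Thus $1/(2i)\le|a_i|\le2$. If $\xi\le\sqrt\beta$, take $F_y(h)=g(y+h)-g(y)$ and $h=\lfloor\beta/\xi\rfloor$.

Otherwise let $j$ be least with $\xi\le\beta^{j/2}$. Then $2\le j\le\ell$ and $\xi>\beta^{j/4}$. Put $N=\lceil10j^2\log j\rceil$. Since $2^N>(N+1)^{j^2}$, two distinct subsets of $\{0,\dots,N-1\}$ have equal power sums of degrees $0,\dots,j-1$. Let $(c_l)$ be the difference of their indicator vectors, and put $m_i=\sum_lc_ll^i$. By (BEK), the least $r$ with $m_r\ne0$ satisfies $j\le r=O(j\sqrt{\log\ell})$. For real $h\in[0,h_1]$, where $h_1=\eta\beta/(4N)$, we have
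$$F_y(h)=\sum_{i\ge r}a_im_i(h/y)^i,\qquad|m_i|\le N^{i+1}.$$
Truncating this series at degree $d$ causes an error of at most $\eta^d$.

For $h\le\ell^3$, the series gives $|F_y(h)|\le4N(2\ell^6/\beta)^j<1/\xi$. On the other hand, $|m_r|\ge1$. Applying (M) to the truncation at degree $2r$, we get
$$\max_{[0,h_1]}|F_y|\ge\frac{36^{-r}}{2r}\left(\frac\eta{4N}\right)^r-\eta^{2r}\ge\eta^{2r}=2^{-O(j(\log\ell)^{3/2})}>\beta^{-j/4}>\frac1\xi.$$
So there is a first point $h^*\in(\ell^3,h_1]$ with $|F_y(h^*)|=1/\xi$. Apply (M) on $[0,h^*]$ to the truncation at degree $\ell$. This gives $\frac12\le\xi|F_y(h)|\le1$ on $[(1-\frac1{5\ell^2})h^*,h^*]$.

The reciprocals of the integers in this interval sum to at least $1/(6\ell^2)$, whereas $\sum_{h\le h_1}1/h\le\ell/6$. By averaging, one $h$ works for an $\ell^{-3}$ fraction of the $y$. This proves (1).

Now choose the $y_i$ independently and uniformly. Let $f$ be the density of $\sum g(y_i)$ plus an independent centered Gaussian of standard deviation $n^{-3}$. By (1), the characteristic function of the sum has modulus at most $e^{-\ell^2}$ for $4/\eta\le|\xi|\le n^4$. Hence frequencies $|\xi|\ge4/\eta$ contribute $o(1)$ to the Fourier inversion formula for $f$. The other frequencies contribute a function with derivative at most $3/\eta^2$.

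The sum lies in an interval of length $2R\eta$, so $\max f\ge1/(3R\eta)$. Therefore $f\ge1$ within distance $\eta/R^2$ of a maximum point. But $f<1$ at any point farther than $n^{-2}$ from all the sums. ∎

### 4.3 Asking a query by balanced moves

The subroutine $\mathrm{Ask}(V)$ decides whether $V$ is positive. It uses a *helper* $P$, an isolated clause with $|P|\ge A^5$, and with $|P|\le b$ unless $V=\emptyset$. A *fine* call also uses $R$ *tuners*, isolated clauses with sizes in $[\sqrt b,b]$. A *coarse* call uses none. These clauses are distinct and disjoint from $V$.

Cut $P$ into consecutive *blocks* of sizes between $s$ and $2s$, where $s=\lfloor\min(|P|,b)/A^4\rfloor\ge A$. Put $Z=P$ and $G=\emptyset$, and repeat the following at most $J$ times.

1. Choose an initial segment $I$ of $P$ made of blocks. For each tuner $T$, add to $G$ a *piece*: an initial segment of $T-G$ containing a fraction between $\eta$ and $2\eta$ of $T-G$.
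2. Ask one query.
   * If $Z=P$, ask $V\cup I\cup G$. On answer 0, return "negative". On answer 1, put $Z=I$, and also $P=I$ if $V=\emptyset$.
   * If $Z\ne P$, ask $I\cup G$. On answer 0, $I$ is deleted from $P$ and $Z$; return "positive" if $Z$ is now empty. On answer 1, put $P=I$ and $Z=Z\cap I$.

The move consists of all choices in step 1 that give a probability in $[0.49,0.51]$.

The loop has the following invariant: *if $G$ is negative, the answers say exactly that the deleted inputs are non-solutions and that $P$ and $V\cup Z$ are positive.* Every answer 0 shows that $G$ is negative, so the returned value is correct.

A call that has not returned after $J$ queries *stalls*. A stalled fine call is repaired by recursive fine calls, each with an unused helper and unused tuners.

* **(R1)** Apply Ask to the remaining pieces, oldest first, until one is positive. If there is such a piece, it replaces its tuner. It implies every answer since it entered $G$, so we restore $(Z,P)$ to its value at that time. In either case, $P$ and $V\cup Z$ are now known to be positive. If $V=\emptyset$, stop.
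* **(R2)** If $\Pr[Z\text{ negative}]\le1/(100\ell)$, return $\mathrm{Ask}(V)$. Otherwise cut $Z$ into $O(\ell)$ consecutive unions of blocks, each of probability at most $1/(300\ell)$. Apply Ask to them in order until one is positive, and then return $\mathrm{Ask}(V)$. If none is positive, return "positive".

Alternatively, an unfinished call can be *closed* with charge at most 3, once any call it has open is closed. A search replaces what remains of (R1), and then $V$ is asked directly.

**Lemma 7** Consider an outermost call with $\Pr[V\text{ positive}]\le0.4$, at most $L$ isolated clauses, and recursion depth less than $\ell$. Call an unclassified input *free* if at the start it lies neither in $V$ nor in a clause. For a fine call, assume that there are $N\ge b^5$ free inputs, and that the other initially unclassified inputs always contain at most $2Lb$ solutions in expectation. Then the following hold for this call and its recursive calls.

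1. Every loop query is a balanced move, of accuracy $\kappa=4/A^3$ in a coarse call and $b^3/N$ in a fine call.
2. Besides deciding $V$, a finished or closed call only replaces the clauses it uses by subclauses and classifies some of their inputs as non-solutions. The helper keeps at least one block, and each tuner keeps at least an $\eta/2$ fraction. A repair makes at most $2JR$ direct calls.
3. If the loop returns after $j$ queries, a helper of size at most $b$ keeps at least a $3^{-j}/2$ fraction, and each tuner keeps at least a $1-2J\eta$ fraction.
4. Whenever two loop queries remain, the loop returns within them with coin probability at least $\frac14$. Hence $\mathbf P[\text{stall}]\le R^{-10}$.
5. If $\Pr[V\text{ positive}]\ge10^{-3}$, the loop returns "positive" within 20 queries with coin probability at least $2^{-20}$. If $V=\emptyset$, the helper shrinks to at most $0.51$ of its size with coin probability at least $\frac14$.

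*Proof.* A balanced query multiplies any probability by less than 3. By (U), during the loop each block has probability at most $\kappa$, and $G$ has probability $O(ARJ\eta)=o(1/\ell)$. Also, after $j$ queries each input of a helper of initial size $\beta\le b$ has probability at most $2\cdot3^j/\beta$. These probabilities sum to at least 1 over a clause, which gives (3).

Let $E$ be the event that every initially isolated clause of size at most $b$ that is disjoint from $V$ has exactly one solution. All queries meet these clauses in initial segments. By (U), $E$ always has probability at least $1-Lb\rho$. Given $E$, an unused helper or tuner is independent of everything else. By induction, a finished recursive call then affects its caller only by conditioning on its result.

Suppose $V$ has probability $a$ at the start of a call. By the invariant, it has probability $a+o(1/\ell)$ whenever $Z=P$, and also conditionally on $Z$ being positive. After (R1) the blocks have probability at most $2\kappa$, so the partition in (R2) exists. The recursive calls are made on three kinds of sets:

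* pieces, of probability $o(1)$;
* parts of $Z$, of conditional probability at most $\frac13+o(1)$;
* the set $V$, of probability at most $a+1/(50\ell)$.

Thus $a\le0.42$ in every call. Deciding $V$ reduces the pair of clauses $P$ and $V\cup Z$ to $P$ or to $Z$. Together with the invariant, this gives (2).

For (1), let $q(I)$ be the probability that the query is negative when the new pieces are omitted. As $I$ grows, $q(I)$ falls from at least $0.57$ to 0 in steps of at most $\kappa$. This settles the coarse case.

In the fine case, condition on this negative event. Let $\beta_1,\dots,\beta_R$ be the remaining sizes of the tuners. Condition also on all other non-free inputs, and suppose they contain $h$ solutions. With $k'$ taken at the start of the outermost call, put $i=k'-h-R$.

In the notation of Lemma 5, a pattern of $R+e$ solutions meeting every tuner has relative weight $\rho_i\rho_{i-1}\cdots\rho_{i-e+1}$, read as zero if $e>i$. This differs from $\rho_{k'}^e$ by at most $2e\rho^{e-1}(h+R+e)/N$. There are $\prod\beta_j$ patterns with $e=0$, and at most $(Rb)^e\prod\beta_j$ in general. Summing over $e$, the distribution is within $O(Rb(h+R)/N)$ in total variation of the one for independent inputs with odds $\rho_{k'}$, conditioned on the tuners being positive.

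Take $\alpha=\ln(1+\rho_{k'})$ and average over $h$. If the new pieces have sizes $\beta_j-y_j$, the full query is negative with probability
$$q(I)\exp\Big(\sum_j\big(g(y_j)-g(\beta_j)\big)\Big)+O(RLb^2/N).$$
The exponent is $o(1)$. The interval in Lemma 6 does not depend on $I$ and is much longer than $\kappa$. So, given $\theta$, we can choose $I$ such that $\ln\frac{1-\theta}{q(I)}+\sum_jg(\beta_j)$ lies in that interval. Lemma 6 then supplies the pieces, with total error at most $b^3/N$.

For (4), if $Z=P$ then answer 0 returns. Otherwise let $z=\Pr[Z\text{ negative}]$. If $z<0.3$, every allowed $I$ lies inside $Z$, so the answers $1,0$ return. If $z\ge0.3$, answer 0 either returns or raises $z$ above $0.55$. In the latter case every allowed $I$ contains $Z$, and another 0 returns. Finally, $(3/4)^{\lfloor J/2\rfloor}\le R^{-10}$.

For (5), the first $I$ has $|I|\le0.51|P|$ by symmetry. The answers $1,0$ therefore give the second claim. For the first claim, an initial answer 1 leaves $z\ge9\cdot10^{-4}$. Each following 0 either returns "positive" or multiplies $z$ by at least $1.9$. ∎

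### 4.4 Maintaining the stock

To *narrow* a clause to size $z$, where $z=A^5$ or $z=b$, we call $\mathrm{Ask}(\emptyset)$ with that clause as helper until its size is at most $z$. By Lemma 7(5), this takes more than $\ell^2/4$ calls with coin probability $e^{-\Omega(\ell^2)}$.

We define two *coarse steps*. They use coarse calls, in states with disjoint clauses of size at most $b$. Calls with $V\neq\emptyset$ use a helper $H$ of initial size at least $b^{1/3}$.

* $\mathrm{Extend}(H)$ is used when (S) applies. Apply Ask to samples until one is positive or the pool has fewer than $b$ inputs. Narrow the new clause, if there is one, to size $b$.
* $\mathrm{Remove}(B,H)$ finds a solution in another clause $B$. Narrow $B$ to size $A^5$. While $|B|\ge3$, apply Ask to its first $\lfloor|B|/3\rfloor$ inputs. If two inputs remain, ask one directly. By (U), this last query is a plain move of charge $3\rho$.

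An *accident* occurs if a call stalls, if more than $\ell^2$ calls are needed, or if $H$ is needed in more than $(\log\ell)^{3/2}$ queries. We then close the current call and complete the step by at most one search. For Remove, we search the inputs of $B$. For Extend, we cut the new clause, or the pool if there is no new clause yet, into sets of sizes in $[b/3,b]$ and search these.

**Lemma 8** The charge $c$ of a coarse step satisfies $\mathbf E\,2^{200c}\le1+R^{-9}$. The helper $H$ shrinks by a factor $b^{o(1)}$, and a new clause has size in $[b/(2A^4),b]$.

*Proof.* The sizes follow from Lemma 7(2),(3). Remove makes $O(\log\ell)$ calls with helper $H$. In Extend, the sampling stops within the next 22 queries with coin probability at least $2^{-22}$. By Lemma 7(4), the limit on the use of $H$ is therefore exceeded with probability $e^{-\Omega((\log\ell)^{3/2})}$.

So an accident has probability $O(\ell^2R^{-10})$, and it costs $O(1)$. The other charges total at most $3\kappa J\ell^2+3\rho$. ∎

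Coarse steps cost too much to be used for every solution, so most solutions are found in *rounds*. A round must avoid ending with a clause of two interchangeable inputs, since each of them would be positive with probability above $\frac12$. Step 2 below breaks this symmetry.

Define the *deficit* $X=\sum_C\log(b/|C|)$, summed over the clauses. A round starts with $L$ disjoint clauses of sizes in $[A,b]$, with $X\le\frac18L\log b$ and $\mu\ge R^4$. At least $3L/4$ of the clauses then have size at least $\sqrt b$. All calls are fine. Each takes its tuners, and its helper if $V\ne\emptyset$, from those large clauses not yet used in the round.

1. Let $B$ be a smallest clause. Narrow it to size $A^5$.
2. For $i=1,2,\dots$, cut $B$ into consecutive *groups* of sizes between $w_i=10^5+i$ and $2w_i$. Let $Y$ consist of the last input of each group. Take a sample $D$ and call $\mathrm{Ask}(Y\cup D)$. Stop at the first positive result.
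3. While $B$ has $r\ge6$ groups, apply Ask to the union of the first $\lfloor r/6\rfloor$ groups. Then apply Ask to the inputs of $B$ in order, until one is positive or only one remains. This finds a solution.
4. If the solution is not in $Y$, what remains of $Y\cup D$ is a new clause. Otherwise, obtain a new clause by applying Ask to samples until one is positive. Narrow the new clause to size $b$.

The round is *aborted* at its $\ell$-th stall, or if it needs more than $\ell^2$ outermost calls. We then close all open calls. We also eliminate $B$ and the new clause, where present, by searching their inputs. An abort has charge $O(\ell)$. A round makes at most $\ell^2R$ calls, so it uses $o(L)$ clauses and never runs out of them.

**Lemma 9** All calls in a round satisfy the hypotheses of Lemma 7. With $u$ taken at the start of the round, the following hold.

1. $\mathbf P[\text{abort}]=n^{-\omega(1)}$, and the charge $c$ satisfies $\mathbf E\,2^{200c}\le1+O(b^4/u)$.
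2. If the round is not aborted, it leaves $L$ disjoint clauses of sizes in $[A,b]$, with deficit at most $(1-1/L)X+W$. Here $0\le W\le\ell^3R$ and $\mathbf EW=O(\log\ell)$.

*Proof.* Apart from an abort, only one solution is found. So, as long as at most $u/R$ inputs have been classified in the round, we have $\mu\ge R^4/2$, and a sample has at most $u/R^4$ inputs. Since $u\ge R^4b^6$, the original clauses and the at most $\ell^2$ samples do cover fewer than $u/R$ inputs. Hence (S) applies and no sample is the whole pool. At least half of the inputs unclassified at the start of the round stay free, so $N\ge u/2$.

Queries meet the current sample only in initial segments. Given its first solution, each later input of it is interchangeable with the free inputs. Such an input has probability at most $\min(\rho,k'/N)\le2p$, with $p$ taken when the sample was drawn. So the sample has at most 2 solutions in expectation, and the non-free inputs have at most $2Lb$.

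In step 2, after $i\le\ell^2$ negative results we have $|B|\ge10^5A/w_i>w_{i+1}$, so the groups exist. By (U) and (S), $Y\cup D$ has probability in $[10^{-3},0.03]$.

Now consider any call in step 3. If we ignore the clause $Y\cup D$, then (U) applies to $B$. The proof of (S) shows that $D$ then has some probability $z\in[10^{-3},0.03]$, since $p$ has changed by a factor $1+o(1)$. Restoring the clause gives the position of the solution in $B$ relative weight $1+o(1)$ on $Y$, and $z+o(1)$ elsewhere. The probabilities of the sets asked are therefore as follows.

* The first $\lfloor r/6\rfloor$ groups have probability at most $\frac27+o(1)$, because group weights differ by a factor at most $2+o(1)$.
* An input before the last group has probability at most $(1+o(1))/(10^5z)<0.02$.
* An input of the last group, other than its final one, has probability at most $z+o(1)$.

Thus all calls are valid.

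By Lemma 7(5), the numbers of attempts in steps 2 and 4 have geometric tails. If step 2 makes $i$ attempts, step 3 makes $O(\log\ell+i)$ calls. Hence more than $\ell^2$ outermost calls are needed with probability $e^{-\Omega(\ell^2)}$. The probability of $\ell$ stalls is at most $(\ell^2R\cdot R^{-10})^\ell$. Both bounds are $n^{-\omega(1)}$, while an abort multiplies $2^{200c}$ by only $n^{O(1)}$. The balanced moves have total charge at most $\ell^2RJ\cdot6b^3/u\le b^4/u$. This proves (1).

For (2), removing $B$ reduces the deficit by at least $X/L$. Let $W$ be the deficit of the new clause plus the increase in the deficits of the others, with $W=0$ after an abort. By Lemma 7(2),(3), the new clause and each call contribute $O(\log\ell)$, since a call replaces at most one of its tuners by a piece. So $W\le\ell^3R$.

Rounds with a stall have probability at most $\ell^2R^{-10}$ and contribute $o(1)$ to $\mathbf EW$. Without a stall, the tuners contribute $o(1)$ in total, and the helpers contribute $O(1)$ per query in calls with $V\ne\emptyset$. The expected number of those queries is $O(\log\ell)$ by Lemma 7(4). ∎

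### 4.5 The algorithm

*Proof of Theorem 3.* Assume $k_0\ge1$. In (a), $U$ is known to be positive. In (b), we spend one query on $U$ and stop if it is negative. We narrow $U$ to size $b$ as in Extend. The top level of the algorithm then has three phases.

*First phase.* While $\mu\ge R^4$, run the following *epoch*, which starts and ends with one clause.

* Apply Extend, with the newest clause as helper, until there are $L$ clauses or $\mu<R^4$.
* Run rounds until $\mu<R^4$, or $X>\frac18L\log b$, or a round is aborted.
* If there are several clauses, at least half of them have size at least $\sqrt b$. Call these $H_1,\dots,H_r$. For $i=1,\dots,r$, use $H_i$ as helper to remove one smaller clause, if any is left, and to remove $H_{i-1}$ if $i>1$.

*Second phase.* While $k'\ge2$ and the pool has at least $b$ inputs, apply Extend to the single clause $H$. If it produces a clause $H'$, apply $\mathrm{Remove}(H,H')$.

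By Lemma 8, every helper of a coarse step starts with at least $b^{1/3}$ inputs. The loop conditions ensure that (S) applies in Extend. Every epoch and every iteration classifies an input, so these two phases are finite.

We now estimate their total charge $c$. First we show that an epoch is rarely followed by another. When the rounds begin, $X=o(L\log b)$ by Lemma 8. Let $X_i$ be the deficit after $i$ rounds, with $X_i=0$ if that many rounds are not completed. Put $\lambda=1/(\ell^3R)$. Lemma 9(2) gives $\mathbf Ee^{\lambda W}\le e^{\lambda(\log b)/16}$. By Jensen's inequality and induction,
$$\mathbf Ee^{\lambda X_{i+1}}\le\left(\mathbf Ee^{\lambda X_i}\right)^{1-1/L}e^{\lambda(\log b)/16}\le e^{\lambda L(\log b)/16}.$$
Thus $\mathbf P[X_i>\frac18L\log b]\le e^{-\ell^2}$. There are at most $n$ rounds. Together with Lemma 9(1), this shows that an epoch is followed by another with probability at most $1/n$.

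Next consider a round, or an iteration of the second phase. Let its charge be $c'$, and suppose it changes $u$ to $u'$. With coin probability at least $\frac13$, its first sample is deleted by an immediate answer 0. If this sample has at least $fu$ inputs, then
$$\mathbf E\left[2^{200c'}(u'/u)^{1/\ell^2}\right]\le\mathbf E\,2^{200c'}-\frac f{3\ell^2}.$$
For a round we can take $f=b^6/(100u)$. In the second phase we can take $f=1/(100R^4)$. By Lemmas 9 and 8, the right side is at most 1 in both cases.

An epoch has at most $2L$ coarse steps, and $(1+R^{-9})^{2L}\le1+R^{-5}$. Let $\zeta$ be the number of epochs. Multiplying the conditional estimates, and including the initial narrowing, gives
$$\mathbf E\left[2^{200c}(1+R^{-5})^{-\zeta}\right]\le(1+R^{-9})\,n^{1/\ell^2}.$$
Also $\mathbf E(1+R^{-5})^\zeta\le1+2R^{-5}$. By the Cauchy–Schwarz inequality, $\mathbf E\,2^{100c}\le2^{1/\ell}$. By Lemma 4, we can therefore complete the two phases deterministically, reaching any final state $\sigma$ after at most
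$$-\log\nu(\sigma)+1/(100\ell)\tag{2}$$
queries.

*Third phase.* One clause $H$ remains, and either $k'=1$ or $u<2b$.

For (a), if $k'=1$ the solution is uniform on $H$, and binary search takes $\lceil-\log\Pr[S]\rceil$ queries. If $k'\ge2$, comparison with a set having only one remaining solution gives $\Pr[S]\le\rho^{k'-1}$. Then $k'$ binary searches take at most $k'\lceil\log2b\rceil\le-\log\Pr[S]$ queries. Adding (2) proves (a), since the number of queries already asked is an integer.

For (b), search the inputs of $H$, with charge 2. If $k'$ was 1, stop. Otherwise, repeatedly ask the set of all unclassified inputs of $U$, and find a solution by binary search whenever it is positive. An outcome with $j$ further solutions has probability at most $\rho^j$, and takes at most $1+j(1+\lceil\log2b\rceil)\le1+j\log(1/\rho)$ queries. Including the initial query on $U$, the additional excess is at most 4. ∎

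### 4.6 Bounds for the gates

Second, we apply Theorem 3 to the gates.

**Theorem 10** Let $n$ be sufficiently large and $1\le t\le k\le n/2^{(\log\log n)^2}$. Put $d=\lceil\log\binom nk+1/\log n\rceil$. Then:

1. P-OR$(n,k)$ and P-AND$(n,k)$ can be solved with $d$ queries;
2. P-Thr$(n,k,t)$ can be solved with $d+3$ queries;
3. P-Thr$(n,k)$ can be solved with $\log\left(k\binom nk\right)+6+o(1)$ queries.

*Proof.* We have $\rho^{-j}\binom n{k-j}\le(2b^{-4})^j\binom nk$. Hence $\Gamma(n,k)=(1+O(b^{-4}))\binom nk$, and Theorem 3(a) gives (1).

For a Threshold gate, let $s$ be the $t$-th solution. Queries on initial segments of $[n]$ are comparisons with $s$. Once $s$ is known, OR queries are available on either side of it. A set $Q\subseteq[s-1]$ is positive if and only if $\mathrm{Query}([s]-Q)=0$. A set $Q\subseteq[n]-[s]$ is positive if and only if $\mathrm{Query}([s-1]\cup Q)=1$.

For (2), let $d_s$ be the sum of the bounds of Theorem 3(a) for the two sides. Vandermonde's convolution gives
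$$\sum_s\Gamma(s-1,t-1)\,\Gamma(n-s,k-t)\le\sum_{j,j'\ge0}\rho^{-j-j'}\binom n{k-j-j'}=(1+O(b^{-4}))\binom nk.$$
Thus $\sum_s2^{d_s}\le2^{d+2}$. Apply (GM) with probabilities proportional to $2^{d_s}$. It finds $s$ within $d+3-d_s$ queries.

For (3), find $s$, or recognize $t=0$, with $\lceil\log(n+1)\rceil$ queries. Use $\nu_{n-1,k-1}$ on the other inputs, and apply Theorem 3(b) with $U=[s-1]$. This also determines $t$. The conditional distribution on the right side is $\nu_{n-s,k-t}$, so Theorem 3(a) finishes the task. The two parts take at most $\log\Gamma(n-1,k-1)+5+o(1)$ queries. Finally, use $n\binom{n-1}{k-1}=k\binom nk$. ∎

Finally, we treat Threshold gates with large $k$. This part does not use Theorem 3.

**Theorem 11** Let $m=n-k\ge1$. Then $\mathrm{Opt}(\text{P-Thr}(n,k,t))$ is at most each of

1. $\log\binom nk+k/\tau+O(m)$;
2. $\log\binom nk+O\left(n/\min(\tau,\log n)^{1/8}\right)$.

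*Proof.* Let $t=\tau$, so that $k-t\ge t-1$. Find the $t$-th solution $s\in[t,t+m]$ with $\lceil\log(m+1)\rceil$ queries. Call $[s]$ the left side and the other inputs the right side. Let $a$ be the number of known solutions on the left, and let $a'$ be one more than the number known on the right. Both counters start at 1 and can reach $t$.

For $Q$ on the right and $j\le a$, one query decides whether $|Q\cap S|\ge j$: in $[s]$, replace $j$ known solutions by $Q$. For $Q$ on the left and $j\le a'$, replace $Q$ by $j-1$ known solutions from the right instead.

(1) Call a set *full* if all its inputs are solutions. If $r_0=\lfloor(t-1)/(m+1)\rfloor$ is positive, list $m+1$ disjoint $r_0$-sets on each side. Each list contains a full set. For the first remaining sets $Q$ on the left and $Q'$ on the right, ask $([s]-Q)\cup Q'$. Discard $Q$ on answer 1 and $Q'$ on answer 0.

A full right set is never discarded, and only a full right set can discard a full left set. So when the left list is exhausted, the current right set is full. Another $m+1$ queries find a full left set. Now $a,a'=\Omega(t/m)$.

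Put $r=\min(t,\lceil n/m\rceil)$. Repeatedly take $\min(a,a',r)$ unclassified inputs from one side, or all that remain there, preferring the side with the smaller counter. Test whether this set is full. If it is not, find a non-solution in it by binary search.

The sets that are not full cost at most $m(1+\lceil\log r\rceil)\le\log\binom nk+O(m)$ queries. A full set of size less than $r$ doubles the smaller counter or exhausts a side, so there are $O(m)$ of these. There are at most $k/r\le k/t+m$ full sets of size $r$.

(2) Put $r=\min(t,\lceil\log n\rceil)$. We may assume that $r$ is large, since $O(n)$ queries always suffice. Raise both counters to $r$ by binary searches, using $O(\log^2n)$ queries. Cut the unclassified inputs of the two sides into at most $n/r+2$ sets of size at most $r$. Inside each set, every threshold query is now available.

For one such set, find its number of solutions with $O(\log r)$ queries. Let $\mathcal F$ be the family of its subsets consistent with the answers. Two members at Hamming distance $h>0$ meet a uniformly random $Q$ in equally many inputs with probability at most $\min(\frac12,h^{-1/2})$.

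Suppose $|\mathcal F|\ge2^{r^{2/3}}$. Two independent random members are within distance $\sqrt r$ with probability at most $(r+1)^{\sqrt r}/|\mathcal F|\le1/r$. Hence, for some $Q$, their intersection sizes agree with probability at most $2r^{-1/4}$. Every intersection size then has probability at most $2r^{-1/8}$. So some threshold query on $Q$ leaves at most a $\frac12+r^{-1/8}$ fraction of $\mathcal F$.

For any $|\mathcal F|\ge2$, the same argument gives agreement probability at most $\frac34$, and a query leaving at most a $0.94$ fraction. Thus the set is solved with $\log|\mathcal F|+O(r^{7/8})$ queries, where $\mathcal F$ is its initial family. The product of the initial family sizes is at most $\binom nk$, and summing proves (2). ∎

We collect the results of Sections 3 and 4.

**Corollary 12** (1) Let $n$ be sufficiently large and $k\le n/2^{(\log\log n)^2}$. Then $\mathrm{Opt}(\mathsf P)-\mathrm{Low}(\mathsf P)$ is at most 1 for P-OR$(n,k)$ and P-AND$(n,k)$, at most 4 for P-Thr$(n,k,t)$, and at most 6 for P-Thr$(n,k)$.

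(2) Let $1\le t\le k<n$. If $\tau n^2/(k(n-k))\to\infty$, then
$$\mathrm{Opt}(\text{P-Thr}(n,k,t))=(1+o(1))\left(\log\binom nk+\frac k\tau\right).$$

*Proof.* Part (1) follows from Theorem 10. For (2), pass to a subsequence on which $k/n$ converges. If the limit is 0, the result is in [12]. If it is 1, then $n-k=o(\log\binom nk)$, and Theorems 2 and 11(1) apply. Otherwise $\tau\to\infty$ and $\log\binom nk=\Theta(n)$, and Proposition 1 and Theorem 11(2) apply. ∎

## 5 Concluding Remarks

We leave two problems. The first is whether one extra query suffices for P-OR$(n,k)$ whenever $k\le cn$, for some constant $c>0$. Our restriction on $k$ comes mainly from the size of the tuners in Lemma 6. Our proof also needs a very large $n$, and it gives no efficient way to compute the queries in Lemma 4.

The second is to find the leading constant when $\tau$ is bounded and $k/n$ tends to a constant in $(0,1)$. This is the only case omitted by Corollary 12(2), and it contains group testing in the linear regime.

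## References

[1] M. Aldridge, O. Johnson, and J. Scarlett. *Group Testing: An Information Theory Perspective*. Second edition, arXiv:1902.06002, 2026.

[2] A. Allemann. An Efficient Algorithm for Combinatorial Group Testing. In *Information Theory, Combinatorics, and Search Theory*, LNCS 7777, 569–596, 2013.

[3] P. Borwein, T. Erdélyi, and G. Kós. Littlewood-type Problems on [0,1]. *Proc. London Math. Soc.*, 79:22–46, 1999.

[4] G.J. Chang and F.K. Hwang. A Group Testing Problem on Two Disjoint Sets. *SIAM J. Algebraic Discrete Methods*, 2:35–38, 1981.

[5] G.J. Chang, F.K. Hwang, and S. Lin. Group Testing with Two Defectives. *Discrete Applied Mathematics*, 4:97–102, 1982.

[6] C. Deppe and V.S. Lebedev. Group Testing Problem with Two Defectives. *Problems of Information Transmission*, 49:375–381, 2013.

[7] E.N. Gilbert and E.F. Moore. Variable-Length Binary Encodings. *Bell System Technical Journal*, 38:933–967, 1959.

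[8] T. Hegedüs and P. Indyk. On Learning Disjunctions of Zero-One Threshold Functions with Queries. In *Algorithmic Learning Theory*, 1997.

[9] T. Hofmeister. An Application of Codes to Attribute-Efficient Learning. In *EuroCOLT*, 1999.

[10] F.K. Hwang. A Method for Detecting All Defective Members in a Population by Group Testing. *J. Amer. Statist. Assoc.*, 67:605–608, 1972.

[11] D.E. Knuth and A.C. Yao. The Complexity of Nonuniform Random Number Generation. In *Algorithms and Complexity*, Academic Press, 1976.

[12] R. Uehara and K. Tsuchida. Partial Gates and the Identification of their Solution Sets.

[13] R. Uehara, K. Tsuchida, and I. Wegener. Optimal Attribute-Efficient Learning of Disjunction, Parity, and Threshold Functions. ECCC Report TR96-061, 1996.
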